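# A Minimax Staircase for Long-Horizon A/B Testing with Misspecified Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting makes an A/B test more accurate when the tested policies are similar, provided that their propensities are right. We determine how much of this gain survives when they are slightly wrong. We consider balanced tests of two close tabular policies, with long trajectories, even coverage of the states, one binary outcome per user, and $\alpha$ policy parameters per user. Let $\eta$ be the scale of the error in a trajectory's log importance weight, and $h$ the largest effect of a trajectory on the outcome, in standard errors. We let the number of users grow first, and then take $h\to\infty$ and $\eta\to0$. In this limit the minimax mean squared error is a staircase. For $h^{-1/k}\ll\eta\ll h^{-1/(k+1)}$, its ratio to the error of difference-in-means converges to an explicit constant, attained by a clipped polynomial of degree $k$ in a refitted log weight. Once $\eta\gg1/h$, the estimators of Sakhi, Gilotte and Rohde have no worst-case advantage over difference-in-means, however they are tuned. Ours keep an advantage, which can be arbitrarily large, but no estimator gains more than a factor $1+1/\alpha$.

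## 1 Introduction

Successive versions of a decision system tend to make similar decisions. Sakhi, Gilotte and Rohde [1] use this to improve A/B testing: they reweight the outcomes of both groups by the propensities of the two policies, and obtain large variance reductions over difference-in-means.

Propensities are often known only approximately. For this case, [1] derives a misspecification-aware estimator from an upper bound on a first-order bias. It shrinks towards difference-in-means as the errors grow. The authors argue that complete shrinkage should be rare, because estimated propensities improve with the sample size.

This leaves two questions. Is shrinkage the right response to misspecification? And how much of the gain can any estimator keep? The second requires a lower bound against estimators that use the logs of the test itself to repair the propensities.

**Contributions.** We answer both questions with exact constants, in the local asymptotic regime of Section 2. We construct estimators that refit the propensities in sample and cancel the bias to any chosen order. We prove a matching lower bound for all estimators. The minimax risk is constant between consecutive thresholds $\eta\asymp h^{-1/k}$, and it jumps at every threshold when the nominal policies stay distinct in the limit. Finally, we show that the family of [1] loses its whole worst-case gain at the first threshold.

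**Related Work.** With known propensities, the surrogate-optimal estimator of [1] is the balanced estimator of [2]. Jeunen [3] studies its one-step variance with control variates, and Gupta and Maji [4] optimize the logging policy.

Lower bounds for unknown or inaccurate propensities are available up to constants or logarithms, for bandits [5] and in structure-agnostic models [6]. Bonhomme and Weidner [7] obtain locally minimax estimators from a first-order bias–variance tradeoff. When the number of nuisance parameters is proportional to the sample size, [8–10] analyze and correct particular estimators. To our knowledge, neither the minimax constant for the present problem nor its staircase form was known.

Several of our tools are borrowed. Identity (2) below is the conditional-score device of Stefanski and Carroll [11]. Approximating such a score by polynomial projection follows Waterman and Lindsay [12], and higher-order bias cancellation also underlies [13, 14]. Our posterior computation uses the cavity method [15].

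## 2 Setting

There are $N=2n$ independent users. Half have label $z=+1$ and receive $\pi_+=\pi_A$. The others have label $z=-1$ and receive $\pi_-=\pi_B$. A trajectory is $\tau=(s_1,a_1,\dots,s_T,a_T)$, with $a_t\sim\pi_z(\cdot\mid s_t)$. Here $s_t$ is the part of the user's state that the policies read, and it takes $S$ values. Its transition kernel is the same in both groups and may depend on the whole past. The action set $\mathcal A$ is finite and fixed, so each policy has $p=S(|\mathcal A|-1)$ parameters. The rest of the model may vary with $N$.

After the trajectory we observe a Bernoulli reward $r$ whose mean $\mu(\tau)$ may depend on all of $\tau$. The improvement is $\mathcal I=\mathbb E_{\pi_A}\mu-\mathbb E_{\pi_B}\mu$.

**Similar policies.** The analyst holds nominal propensities $\hat\pi_\pm$, with average $\pi_0$. Let $\mathcal H$ be the $p$-dimensional space of functions $u(s,a)$ with $\sum_a\pi_0(a\mid s)u(s,a)=0$ for every $s$. For $u\in\mathcal H$, put
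$$\pi^u=\pi_0\,(1+u/\sqrt T),\qquad X_u(\tau)=T^{-1/2}\sum_t u(s_t,a_t),$$
and write $P_u,\mathbb E_u$ for trajectories under $\pi^u$. Define $e\in\mathcal H$ by $\hat\pi_z=\pi^{ze}$. Given a distribution $d$ on states, set $\langle u,v\rangle=\sum_{s,a}d(s)\pi_0(a\mid s)u(s,a)v(s,a)$.

Let $\nu_s(\tau)$ be the fraction of steps spent in $s$. Let $\kappa$ be a base reward rate and $\sigma^2=\kappa(1-\kappa)$. Throughout, we assume that for constants $c,M>0$:

- **$(C_1)$** $T\to\infty$, $\ p/N\to\alpha\in(0,\infty)$ and $N\sigma^2\to\infty$.
- **$(C_2)$** $\pi_0\ge c$, $\ \|e\|_\infty\le M$ and $\|e\|^2\to\rho\ge0$.
- **$(C_3)$** $c/S\le d(s)\le1/(cS)$, $\ \mathbb E_u\nu_s\le1/(cS)$ whenever $\|u\|_\infty\le M+2$, and
$$\sup_{|\phi|\le1}\mathbb E_0\Big|\sum_s(\nu_s-d(s))\phi(s)\Big|\to0.$$

Condition $(C_2)$ keeps the trajectory weights of order one. Condition $(C_3)$ asks for even coverage and convergent time averages. For example, it holds for any action-dependent Markov kernel whose initial and transition probabilities lie in $[c/S,1/(cS)]$.

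**Misspecification.** For $h>0$ and $0<\eta\le1$, let $\mathcal M(h,\eta)$ contain all $(\pi_A,\pi_B,\mu)$ with
$$\Big|\frac{\pi_z}{\hat\pi_z}-1\Big|\le\frac{\eta}{\sqrt T},\qquad \mu(\tau)=\kappa+\frac{\sigma}{\sqrt N}\gamma(\tau),\quad|\gamma|\le h.$$
The first constraint is a worst-case version of the multiplicative noise model of [1]. The second is a local neighborhood of rewards, of radius $h$. The kernel, $d$, $\kappa$, $h$ and $\eta$ are treated as known, although our estimators do not use the kernel.

**Risk.** We measure an estimator by
$$R_N(\hat{\mathcal I})=\frac N{4\sigma^2}\sup_{\mathcal M(h,\eta)}\mathbb E(\hat{\mathcal I}-\mathcal I)^2,\qquad R_N^\star=\inf_{\hat{\mathcal I}}R_N(\hat{\mathcal I}).$$
Difference-in-means has $R_N\to1$. In the *iterated limit*, we first take upper or lower limits in $N$, and then let $h\to\infty$ and $\eta\to0$. Below, $G,G_1,G_2,G_3$ are independent standard Gaussians, and $C$ is a constant independent of $N,h,\eta$.

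## 3 Motivating Example

Write
$$Y(\tau)=\frac12\log\frac{\hat\pi_A(\tau)}{\hat\pi_B(\tau)},\qquad\Lambda(\tau)=\frac12\log\frac{\pi_A(\tau)}{\pi_B(\tau)},\qquad D=\Lambda-Y,$$
where $\pi(\tau)=\prod_t\pi(a_t\mid s_t)$. A randomly chosen user has $\mathbb E[z\mid\tau]=\tanh\Lambda$. Difference-in-means weights a reward by $z$. The surrogate-optimal estimator of [1] weights it by $\tanh Y$, which has a bias of order $D$.

Lemma 2 will show that refitting $\Lambda$ on the logs gives, asymptotically,
$$\hat\Lambda=\Lambda+\alpha z+\sqrt\alpha\,G.\tag1$$
The noise comes from the other users, and the term $\alpha z$ from the user's own trajectory. In this section we take (1) as an exact model.

**Overfitting cancels noise.** Let $\mathsf E_y$ denote expectation when the sign $Z$ has mean $\tanh y$ and $W=\alpha Z+\sqrt\alpha\,G$. Given a trajectory with $Y=y$, the weight $F(Y,\hat\Lambda-Y)$ has bias
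$$b_F(y,D)=\mathsf E_{y+D}[F(y,W+D)-Z]=\frac{\cosh y}{\cosh(y+D)}\,\mathsf E_y\Big[(F(y,W)-Z)\,e^{DW/\alpha-D^2/(2\alpha)}\Big].\tag2$$
Indeed, shifting the Gaussian density produces a factor $e^{-zD}$, which cancels the factor $e^{zD}$ in the probability of $z$.

Since $\mathsf E_y[Z\mid W]=\tanh(y+W)$, the weight $\tanh\hat\Lambda$ has no bias. If $D$ is small, however, it is enough to cancel the first few terms of the exponential, and this costs less variance.

**A nominal A/A test.** Take $Y=0$. Trusting the propensities gives the weight $0$, with bias of order $D$. The weight $\hat\Lambda/(1+\alpha)$ has mean $(D+\alpha\tanh D)/(1+\alpha)$, so its bias is of order $D^3$. Its second moment tends to $\alpha/(1+\alpha)$ as $D\to0$, against $1$ for difference-in-means.

## 4 Optimal A/B Testing under Misspecification

### 4.1 Construction of the estimators

Let $c_{sa}$ and $c_s$ count the visits of $\tau$ to $(s,a)$ and to $s$. Define $x(\tau)\in\mathcal H$ by
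$$x(\tau)(s,a)=\frac{c_{sa}/\pi_0(a\mid s)-c_s}{\sqrt T\,d(s)},$$
so that $\langle x(\tau),u\rangle=X_u(\tau)$. Let $\bar x_\pm$ be the group means of $x_i=x(\tau_i)$. Our refit is the in-sample linear discriminant
$$\hat\Lambda_i=\tfrac14\big(\|x_i-\bar x_-\|^2-\|x_i-\bar x_+\|^2\big).$$

Let $F_k(y,\cdot)$ be the polynomial of degree at most $k$ that minimizes $\mathsf E_y(F_k(y,W)-Z)^2$. Its coefficients are continuous functions of $\tanh y\in[-1,1]$, so they are bounded. Put $F_\infty(y,w)=\tanh(y+w)$. Our estimators are
$$\hat{\mathcal I}_k=\frac2N\sum_{i=1}^NF_k(Y_i,\hat\Lambda_i-Y_i)\,(r_i-\kappa),$$
with $F_k$ clipped to $[-h^2,h^2]$ when $k<\infty$.

To describe their risks, let $Z$ be a uniform sign, $Y_0=\rho Z+\sqrt\rho\,G_1$ and $W=\alpha Z+\sqrt\alpha\,G_2$. Conditioning on $Y_0=y$ gives $\mathsf E_y$. Define
$$\psi_k=\mathbb E\,F_k(Y_0,W)^2,\qquad\Psi(t)=\mathbb E\tanh^2(t+\sqrt t\,G).$$
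The function $\Psi$ is continuous and increases from $0$ to $1$. We have $\psi_0=\Psi(\rho)$ and $\psi_\infty=\Psi(\rho+\alpha)$.

### 4.2 Properties of the estimators

**Lemma 1 (Gaussian limits).** *Let $u_0,\dots,u_m\in\mathcal H$ be uniformly bounded, with Gram matrix tending to $\Sigma$. Under $P_{u_0}$, the vector $(X_{u_j})_j$ has bounded exponential moments and converges in law to $\mathcal N((\Sigma_{j0})_j,\Sigma)$. For uniformly bounded $u$, the ratio $\ell_u=dP_u/dP_0$ satisfies $\log\ell_u=X_u-\|u\|^2/2+o_P(1)$, with a bounded remainder.*

*Proof.* Under $P_0$, each $X_u$ is a martingale sum with increments $O(T^{-1/2})$. By $(C_3)$, the predictable covariations converge to $\Sigma$. The martingale central limit theorem [16] and Azuma's inequality give the first claim under $P_0$. Expanding $\sum_t\log(1+u(s_t,a_t)/\sqrt T)$ gives the formula for $\ell_u$. Changing measure by $\ell_{u_0}$ completes the proof. ∎

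By passing to subsequences, these approximations are uniform over bounded functions. Also, $\ell_u$ is bounded in $L^2(P_0)$. Hence convergence in probability passes from $P_0$ to $P_u$, and convergence in $L^2(P_0)$ implies convergence in $L^1(P_u)$.

**Lemma 2 (In-sample refit).** *Take any sequence of instances in $\mathcal M(h,\eta)$ and users $i\ne j$. Given $(\tau_i,\tau_j)$, the law of $(\hat\Lambda_l-\Lambda(\tau_l)-\alpha z_l)_{l=i,j}$ converges weakly, in probability, to $\mathcal N(0,\alpha I_2)$.*

The proof is in Appendix A.1.

**Proposition 3 (Risk of the estimators).** *If $h\eta^{k+1}\to0$, the iterated upper limit of $R_N(\hat{\mathcal I}_k)$ is at most $\psi_k$. Moreover, for every fixed $h$ and $\eta$,*
$$\limsup_NR_N(\hat{\mathcal I}_\infty)\le\Psi\big((\sqrt\rho+\eta)^2+\alpha\big).$$

*Proof.* Fix $h,\eta$ and a sequence of instances, with $\pi_z=\pi^{u_z}$. Write $u_z=\bar u+z(e+v)$, where $\|\bar u\|_\infty,\|v\|_\infty\le\eta+o(1)$. Pass to a subsequence on which the Gram matrix of $e,v,\bar u$ converges. Lemma 1 gives
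$$Y=X_e+o_P(1),\qquad D=X_v-\langle\bar u,e+v\rangle+o_P(1).$$
Given $z$, the pair $(Y,D)$ therefore has a Gaussian limit. In this limit $Y\sim\mathcal N(z\rho+O(\eta),\rho)$, and $D$ has mean and standard deviation $O(\eta)$.

Let $F$ be the bounded continuous weight function in use, and $F_i$ its value for user $i$. Then
$$\frac{\sqrt N}{2\sigma}(\hat{\mathcal I}-\mathcal I)=\frac1{\sigma\sqrt N}\sum_iF_i(r_i-\mu_i)+\Big(\frac1N\sum_iF_i\gamma_i-\mathbb E[z\gamma]\Big),$$
where $\mathbb E[z\gamma]$ refers to a randomly chosen user. The two terms are orthogonal, and $\mu_i(1-\mu_i)/\sigma^2\to1$ uniformly.

Let $\bar F_i$ be the mean of $F(Y_i,D_i+\alpha z_i+\sqrt\alpha G)$ over $G$. By Lemma 2, the expectation of $(F_i-\bar F_i)(F_j-\bar F_j)$ given $(\tau_i,\tau_j)$ tends to zero in probability. Thus $N^{-1}\sum_i(F_i-\bar F_i)\gamma_i\to0$ in $L^2$. The variables $\bar F_i\gamma_i$ are independent and bounded, and their average has mean $\mathbb E[z\gamma]+\mathbb E[b_F(Y,D)\gamma]$. The limiting risk is therefore at most
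$$\mathbb E\,F(Y,D+\alpha z+\sqrt\alpha G)^2+h^2\big(\mathbb E|b_F(Y,D)|\big)^2,\tag3$$
evaluated in the Gaussian limit.

For $k=\infty$, identity (2) gives $b_F=0$. Also $\Lambda\sim\mathcal N(z\rho',\rho')$ with $\rho'=\lim\|e+v\|^2\le(\sqrt\rho+\eta)^2$. So (3) equals $\Psi(\rho'+\alpha)$.

For $k<\infty$, the residual $F_k-Z$ has $\mathsf E_y$-second moment at most one and is orthogonal to $1,W,\dots,W^k$. In (2) we may therefore replace $e^{DW/\alpha}$ by its Taylor remainder, which is at most $|DW/\alpha|^{k+1}e^{|DW|/\alpha}$ in absolute value. Cauchy–Schwarz gives
$$|b_{F_k}(y,D)|\le C|D|^{k+1}e^{CD^2}.$$
Clipping changes the weight by at most $F_k^2/h^2$. For small $\eta$, it follows that $h\,\mathbb E|b_F|\le C(h\eta^{k+1}+1/h)\to0$. The first term of (3) tends to $\psi_k$ by dominated convergence. ∎

### 4.3 Minimax-Optimal Improvement Estimator

The lower bound perturbs the policies in a random direction and makes the reward depend on that same direction. An estimator can interpret the rewards only as well as it can learn the direction from the logs.

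Take an orthonormal basis $b_1,\dots,b_p$ of $\mathcal H$, each element supported on one state. Put $\epsilon=c\eta/2$, with $\eta$ small enough that $\epsilon^2<\alpha$. For $\xi$ uniform on $\{\pm1\}^p$, define
$$v_\xi=\frac\epsilon{\sqrt p}\sum_j\xi_jb_j,\qquad\pi_z=\pi^{z(e+v_\xi)}.\tag4$$
Then $\|v_\xi\|=\epsilon$ and $\|v_\xi\|_\infty\le\eta/2$, so these policies are admissible for large $N$. Also, $\langle e,v_\xi\rangle\to0$ in probability.

Set $\epsilon'=\epsilon\sqrt{1-\epsilon^2/\alpha}$ and $\theta=\epsilon^2/(\alpha\epsilon')$, so that $\theta\asymp\eta$ as $\eta\to0$. For a bounded continuous $g:\mathbb R^2\to\mathbb R$, put
$$g_\xi(\tau)=g\big(Y(\tau),X_{v_\xi}(\tau)/\epsilon'\big),\qquad\tilde g(y,w)=\mathbb E\,g(y,\theta w+G).$$
Let $\mathcal T$ denote all the trajectories. Write $g_i=g_\xi(\tau_i)$ and $\bar g_i=\mathbb E[g_i\mid\mathcal T]$.

**Lemma 4 (What the logs reveal).** *For fixed $\epsilon$ and $g$,*
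$$\max_{i\ne j}\mathbb E|\operatorname{cov}(g_i,g_j\mid\mathcal T)|\to0,\qquad\limsup_N\frac1N\sum_i\mathbb E\bar g_i^2\le\mathbb E\,\tilde g(Y_0,W)^2.$$

The proof is in Appendix A.2.

**Proposition 5 (Lower bound for all estimators).** *If $h\eta^k\to\infty$, the iterated lower limit of $R_N^\star$ is at least $\psi_k$.*

*Proof.* Assume $\psi_k>0$, as otherwise there is nothing to prove. Fix $h,\eta,g$, and let $B=\|g\|_\infty$. Use the policies (4) with $\gamma=t\,g_\xi$, where $|t|\le h/B$.

*The target.* By Lemma 1, the triple $(z,Y,X_{v_\xi}/\epsilon')$ of a random user has limit law $(Z,Y_0,\theta W+G)$. Hence
$$\frac{\sqrt N}{2\sigma}\mathcal I=t\,(\beta+o_P(1)),\qquad\beta=\mathbb E[Z\tilde g(Y_0,W)].$$
This normalized target lies in $[-h,h]$. We may restrict normalized estimators to that interval, so the loss is bounded. We may then replace the target by $t\beta$ at a cost $o(1)$.

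*Removing $\xi$.* Put $\zeta_i=(r_i-\kappa)/\sigma$. Given $\mathcal T$, the density of the rewards relative to independent Bernoulli$(\kappa)$ variables is
$$\mathbb E\Big[\prod_i\big(1+tg_i\zeta_i/\sqrt N\big)\Bigm|\mathcal T\Big],$$
where the expectation is over $\xi$ only. Compare it with $\prod_i(1+t\bar g_i\zeta_i/\sqrt N)$. Let $(g_i')$ come from a second, independent posterior draw. The squared $L^2$ distance between the two densities is
$$\mathbb E\big[\Phi(g,g')-2\Phi(g,\bar g)+\Phi(\bar g,\bar g)\mid\mathcal T\big],$$
where
$$\Phi(a,a')=\prod_i\Big(1+\frac{t^2a_ia_i'}N\Big)=\exp\Big(\frac{t^2}N\sum_ia_ia_i'\Big)+O(1/N).$$
The averages $N^{-1}\sum_i(g_i-\bar g_i)g_i'$ and $N^{-1}\sum_i(g_i-\bar g_i)\bar g_i$ have second moment at most $B^2N^{-2}\sum_{i,j}\mathbb E|\operatorname{cov}(g_i,g_j\mid\mathcal T)|$, which tends to zero. The three exponents are thus bounded and differ by $o_P(1)$. So the two laws of the data differ by $o(1)$ in total variation, uniformly in $t$.

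*Information.* In the second model the law of $\mathcal T$ does not depend on $t$, and the rewards are conditionally independent with means $\kappa+\sigma t\bar g_i/\sqrt N$. The Fisher information is $(1+o(1))N^{-1}\sum_i\mathbb E\bar g_i^2$, uniformly in $t$.

The van Trees inequality [17] bounds the Bayes risk for $t\beta$ from below by $\beta^2$ divided by the sum of the mean Fisher information and the information of the prior. A squared-cosine prior on $[-h/B,h/B]$ has information less than $10B^2/h^2$. By Lemma 4,
$$\liminf_NR_N^\star\ge\frac{\mathbb E[Z\tilde g(Y_0,W)]^2}{\mathbb E\,\tilde g(Y_0,W)^2+10B^2/h^2}.\tag5$$

*Choice of $g$.* For each $j\le k$, some polynomial in $\sin x$ has the same derivatives as $x^j$ at zero, up to order $k$. Gaussian smoothing is invertible on trigonometric polynomials. There is therefore a trigonometric polynomial $\omega_j$ with
$$|\mathbb E\,\omega_j(x+G)-x^j|\le C|x|^{k+1}\quad\text{for all }x.$$
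Write $F_k(y,w)=\sum_{j\le k}a_j(y)w^j$ and choose $g(y,x)=\sum_{j\le k}a_j(y)\theta^{-j}\omega_j(x)$. For small $\eta$,
$$B\le C\eta^{-k},\qquad|\tilde g(y,w)-F_k(y,w)|\le C\eta|w|^{k+1}.$$
Thus $B/h\to0$ and $\tilde g\to F_k$ in $L^2$. Since $\mathbb E[ZF_k]=\mathbb EF_k^2=\psi_k$, the right side of (5) tends to $\psi_k$. ∎

**Theorem 6 (The minimax staircase).** *Assume $(C_1)$–$(C_3)$. In the iterated limit:*

1. *If $h\eta^k\to\infty$ and $h\eta^{k+1}\to0$ for an integer $k\ge0$, then $R_N^\star\to\psi_k$, and $\hat{\mathcal I}_k$ attains this value.*
2. *If $h\eta^k\to\infty$ for every $k$, then $R_N^\star\to\Psi(\rho+\alpha)$, and $\hat{\mathcal I}_\infty$ attains this value.*

*The constants $\psi_k$ are nondecreasing, start at $\Psi(\rho)$ and converge to $\Psi(\rho+\alpha)$. They increase strictly when $\rho>0$.*

*Proof.* The $\psi_k$ are squared norms of projections onto nested spaces. Under each $\mathsf E_y$, the variable $W$ has exponential moments, so polynomials are dense in its $L^2$ space. Hence $\psi_k\uparrow\psi_\infty$. Both parts now follow from Propositions 3 and 5.

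For strictness, let $Q_k$ be the monic orthogonal polynomial of degree $k\ge1$ under $\mathsf E_y$. Then
$$\mathsf E_y[ZQ_k(W)]=\mathsf E_y[(Z+1)Q_k(W)]=(1+\tanh y)\,\mathbb E\,Q_k(\alpha+\sqrt\alpha G).$$
As $y\to-\infty$, $Q_k$ tends to the monic Hermite polynomial of $\mathcal N(-\alpha,\alpha)$. The last expectation then tends to $(2\alpha)^k\ne0$. So $F_k(y,\cdot)\ne F_{k-1}(y,\cdot)$ for all sufficiently negative $y$. When $\rho>0$, these values of $Y_0$ have positive probability. ∎

At the top of the staircase, misspecification acts exactly like moving the policies apart: their separation $\rho$ becomes $\rho+\alpha$.

### 4.4 Comparison with misspecification-aware estimators

In our setting, an estimator from [1] weights a reward from group $B$ by $f(\tau)$, and a reward from group $A$ by $1-(1+f(\tau))\hat\pi_B(\tau)/\hat\pi_A(\tau)$. We allow any deterministic function $f$ of the trajectory, which may depend on $N,h,\eta$. This covers the misspecification-aware transform with every noise model and every regularization level fixed before the test.

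**Proposition 7 (Shrinkage loses the whole gain).** *Assume $(C_1)$–$(C_3)$ and $h\eta\to\infty$. For any such estimators, the iterated lower limit of $R_N$ is at least $1$.*

*Proof.* The weight can be written as $z+\chi(\tau)(\tanh Y-z)$, with $\chi=(1+f)/(1+\tanh Y)$. Use the policies (4), with $\xi$ chosen so that $\langle e,v_\xi\rangle\to0$. Take
$$\gamma=\pm h\operatorname{sign}\big(\chi\,(\tanh Y-\tanh\Lambda)\big).$$
For one of the two signs, the normalized bias has absolute value at least $h\,\mathbb E\big[|\chi|\,|\tanh Y-\tanh\Lambda|\big]$.

By Lemma 1, $|\tanh Y-\tanh\Lambda|/\epsilon$ converges in law, in the iterated limit, to the almost surely positive variable $|G|/\cosh^2Y_0$. Since $h\epsilon\to\infty$, bounded risk along a subsequence forces $\chi\to0$ in probability along it. The squared weight then tends to $1$ in probability. By Fatou's lemma, reward noise alone contributes at least $1$ to the limiting risk. ∎

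In the same regime, $\hat{\mathcal I}_\infty$ has limiting risk at most $\Psi(\rho+\alpha)<1$, and it needs neither $h$ nor $\eta$. The improvement over [1] is unbounded as $\rho$ and $\alpha$ become small.

### 4.5 Cases of marginal improvement

**Many parameters.** Linear regression of $Z$ on $W$ gives
$$\psi_1=1-\mathbb E\frac1{\alpha+\cosh^2Y_0}\ \ge\ \frac\alpha{1+\alpha}.$$
Once $h\eta\to\infty$, no estimator improves the limiting worst-case error of difference-in-means by more than a factor $1+1/\alpha$. This holds even when the nominal policies are identical.

**Consistent propensities.** In our model, every nominal propensity has relative error at most $\eta/\sqrt T\to0$. The test also logs $NT/p\to\infty$ decisions per parameter. Neither fact removes the cap, which depends on the number of *users* per parameter. Vanishing propensity errors therefore do not guarantee a substantial gain.

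**Higher steps.** The first step can account for most of the loss. For $\rho=0$ and $\alpha=1$,
$$\psi_0=0,\qquad\psi_1=\psi_2=\tfrac12,\qquad\psi_3=\tfrac7{13},\qquad\psi_\infty\approx0.55.$$
Here $\hat{\mathcal I}_\infty$ is within about ten percent of optimal at every step past the first threshold.

## 5 Conclusion

For balanced tests of close tabular policies under $(C_1)$–$(C_3)$, we have identified the local asymptotic minimax error under propensity misspecification, away from the thresholds $h\eta^k\asymp1$. Past the first threshold, fixed transforms of the nominal weights keep none of their worst-case gain. An in-sample refit keeps as much as is possible.

The result concerns an iterated limit and one terminal outcome, and gives no finite-sample guarantee. The risk at the thresholds, rewards at every step, unequal groups and non-tabular policies remain open.

## A Additional Proofs

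### A.1 The in-sample refit (Lemma 2)

Recall that $S\asymp p\asymp N$. Write $\pi_z=\pi^{u_z}$, and let $\phi^s$ be the restriction of $\phi\in\mathcal H$ to state $s$. We use Burkholder's inequality [16]: the fourth moment of a martingale started at zero is at most a constant times the second moment of its quadratic variation.

**State frequencies.** The convergence in $(C_3)$ also holds under $P_u$. Applying it with deterministic signs, and then with independent random signs, gives
$$\sum_s|\mathbb E_u\nu_s-d(s)|\to0,\qquad\sum_s\mathbb E_u\nu_s^2\to0.\tag6$$
The second limit also uses $\sum_sd(s)^2\to0$.

**Drift and martingale.** Under $P_u$, write $x=m+u\nu/d$, where $(u\nu/d)(s,a)=u(s,a)\nu_s/d(s)$. Then $\langle m,\phi\rangle$ is the martingale part of $X_\phi$, and uniformly in $\phi\in\mathcal H$,
$$\mathbb E_u\langle m,\phi\rangle^2=(1+o(1))\sum_s\frac{\mathbb E_u\nu_s}{d(s)}\|\phi^s\|^2.\tag7$$
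By Jensen's inequality, $\langle u\nu/d,\phi\rangle^2\le C\sum_s\nu_s\|\phi^s\|^2/d(s)$. Together with (6) and $(C_3)$, this yields
$$\mathbb E_u\langle x,\phi\rangle^2\le C\|\phi\|^2,\qquad\|\mathbb E_ux-u\|\to0,\qquad\mathbb E_u\|u\nu/d\|^2=o(N).\tag8$$
In particular, $\mathbb E\langle x_i,x_j\rangle^2\le Cp$ for $i\ne j$.

**Norm of one trajectory.** Work under $P_0$. Write $x=T^{-1/2}\sum_t\varphi_t$, where $\varphi_t$ is supported on $s_t$ and
$$\|\varphi_t\|^2=\frac{1/\pi_0(a_t\mid s_t)-1}{d(s_t)}\le CS.$$
Each $x^s$ is a martingale sum with quadratic variation $[x^s]\le CS\nu_s$. Hence $\mathbb E_0\|x^s\|^2\le C$ and $\mathbb E_0\|x^s\|^4\le CS^2\mathbb E_0\nu_s^2$.

The martingales $\|x^s\|^2-[x^s]$ are orthogonal, because they never move at the same step. By (6), their sum is $o(p)$ in $L^2$. The variable $\|\varphi_t\|^2/p$ is bounded and has conditional mean $1/(Sd(s_t))$, so $(C_3)$ gives $\sum_s[x^s]/p\to1$ in $L^2$. Therefore, in $L^2(P_0)$ and hence in $L^1(P_u)$,
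$$\|x\|^2/p\to1,\qquad\max_s\|x^s\|^2/p\to0.\tag9$$

**Expansion of the refit.** We have
$$\hat\Lambda_i=\frac1N\sum_lz_l\langle x_l,x_i\rangle-\frac14\big(\|\bar x_+\|^2-\|\bar x_-\|^2\big).$$
By (9), the diagonal terms of $\|\bar x_z\|^2$ sum to $2\alpha+o_P(1)$. By (8), the remaining terms have a sum with mean $\|u_z\|^2+o(1)$ and variance $O(1/n+p/n^2)$.

In the first sum, $l=i$ contributes $\alpha z_i+o_P(1)$ and $l=j$ contributes $o_P(1)$. By (8), the signed average of the other users' drifts differs from $(u_+-u_-)/2$ by $o_P(1)$ in norm. This difference is independent of $x_i$, so its inner product with $x_i$ is also $o_P(1)$, by the first bound in (8). Lemma 1 now gives
$$\hat\Lambda_i=\Lambda(\tau_i)+\alpha z_i+\frac1N\sum_{l\ne i,j}z_l\langle m_l,x_i\rangle+o_P(1),$$
and likewise for $j$.

**The noise.** Fix $t_1,t_2$, condition on $\tau_i,\tau_j$, and put $\phi=(t_1x_i+t_2x_j)/\sqrt p$. The variables $A_l=z_l\sqrt p\,\langle m_l,\phi\rangle/N$, for $l\ne i,j$, are independent and centered.

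By (8) and (9), $\|\phi\|^2\to t_1^2+t_2^2$ and $\max_s\|\phi^s\|\to0$ in probability. Moreover, $\sum_s|\mathbb E_u\nu_s/d(s)-1|\,\|\phi^s\|^2\to0$ in probability. Indeed, its mean vanishes by (6) when $\tau_i,\tau_j\sim P_0$, and the convergence passes to their true laws. Thus (7) shows that the variance of $\sum_lA_l$ tends to $\alpha(t_1^2+t_2^2)$.

The quadratic variation of $A_l$ is at most $C\sum_s\nu_s(\tau_l)\|\phi^s\|^2$. This is bounded by $C\max_s\|\phi^s\|^2$ and has conditional mean at most $C\|\phi\|^2/S$. Burkholder's inequality gives
$$\sum_l\mathbb E[A_l^4\mid\tau_i,\tau_j]\le C\|\phi\|^2\max_s\|\phi^s\|^2\to0.$$
Lyapunov's central limit theorem and the Cramér–Wold device complete the proof. ∎

### A.2 What the logs reveal (Lemma 4)

Fix $i\ne j$. Let $\Pi$ be the posterior of $\xi$ given the other $N-2$ trajectories. Put $\bar\xi=\Pi[\xi]$, $\bar v=\Pi[v_\xi]$ and $q=\|\bar v\|^2=\epsilon^2|\bar\xi|^2/p$.

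**Little of the direction is learned.** Let $L_\xi$ be the likelihood ratio of these trajectories relative to the nominal policies, and $\bar L$ its prior average. The variational formula for relative entropy, with test function $\xi\mapsto\bar\xi\cdot\xi$, gives
$$\tfrac12|\bar\xi|^2\le|\bar\xi|^2-\sum_l\log\cosh\bar\xi_l\le\mathrm{KL}(\Pi\,\|\,\text{prior})=\Pi[\log L_\xi]-\log\bar L.$$
By Lemma 1, each user's contribution to $\log L_\xi$ has mean $\epsilon^2/2+o(1)$ and bounded variance, uniformly in $\xi$. So $N^{-1}\log L_\xi\to\epsilon^2/2$ in $L^1$, and the same holds for its posterior mean. Also $\mathbb E[1/\bar L]=1$, so $-\log\bar L$ is bounded above in probability. Hence
$$q\le\epsilon^4/\alpha+o_P(1).\tag{10}$$

**Two posterior draws.** The transition probabilities do not involve $\xi$, and each action probability involves only the coordinates of one state. So $\Pi$ is a product over states.

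Draw $\xi,\xi'$ independently from $\Pi$. The Gram matrix of $(e,\bar v,v_\xi-\bar v,v_{\xi'}-\bar v)$ is
$$\operatorname{diag}(\rho,\ q,\ \epsilon^2-q,\ \epsilon^2-q)+o_P(1).\tag{11}$$
Indeed, $\langle e,\bar v\rangle$ is a conditional mean of $\langle e,v_\xi\rangle$, which vanishes in $L^2$. Every other off-diagonal entry is a sum of $S$ conditionally independent centered terms of size $O(1/S)$. The last two diagonal entries then follow from $\|v_\xi\|=\epsilon$.

**Putting the two users back.** Let $\mathbb Q$ be the law under which $\tau_i,\tau_j$ are instead drawn from $P_0$, independently of everything else. For $l=i,j$, put
$$V_l=X_{v_\xi}(\tau_l),\qquad\bar V_l=X_{\bar v}(\tau_l),\qquad\ell_l=\ell_{z_l(e+v_\xi)}(\tau_l).$$
The true law of $\mathcal T$ has density $\Pi[\ell_i\ell_j]$ relative to $\mathbb Q$, and this density is bounded in $L^2$. The posterior given $\mathcal T$ is $\Pi$ reweighted by $\ell_i\ell_j$.

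Introduce the Gaussian counterparts
$$V_l^*=\bar V_l+\sqrt{\epsilon^2-q}\,G_l^*,\qquad\ell_l^*=\exp\big(z_l(Y_l+V_l^*)-(\rho+\epsilon^2)/2\big),$$
and let $\mathbb E^*$ integrate the independent standard Gaussians $G_i^*,G_j^*$. For every bounded continuous $H$,
$$\Pi\big[H(Y_i,Y_j,V_i,V_j)\ell_i\ell_j\big]-\mathbb E^*\big[H(Y_i,Y_j,V_i^*,V_j^*)\ell_i^*\ell_j^*\big]\to0\quad\text{in }L^2(\mathbb Q).\tag{12}$$
To see this, expand the square using the two draws $\xi,\xi'$. Condition on these draws and on the other trajectories, and apply Lemma 1 with (11). For each of the two users, $X_{v_\xi-\bar v}$ and $X_{v_{\xi'}-\bar v}$ become independent $\mathcal N(0,\epsilon^2-q)$ variables, independent of $(Y,X_{\bar v})$. The two squares and the cross product therefore have the same expectation up to $o(1)$. The exponential moments in Lemma 1 provide uniform integrability.

Now normalize (12) by its case $H=1$, noting that $\log\mathbb E^*[\ell_i^*\ell_j^*]$ is tight. Reweighting by $\ell_l^*$ shifts the mean of $V_l^*$ by $z_l(\epsilon^2-q)$. Thus, given $\mathcal T$, the variables $V_i,V_j$ are asymptotically independent with laws
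$$\mathcal N\big(\bar V_l+z_l(\epsilon^2-q),\ \epsilon^2-q\big).\tag{13}$$
This holds in $\mathbb Q$-probability, and hence under the true law. It proves the covariance claim, uniformly in $i,j$ by symmetry within each group.

**The second moment.** Given the other trajectories, the true $\xi$ has law $\Pi$. By Lemma 1 and (11), the pair $(Y_i,\bar V_i)$ is then asymptotically $\mathcal N(z_i\rho,\rho)\otimes\mathcal N(z_iq,q)$. Combining this with (13) gives $\mathbb E\bar g_i^2=\mathbb EJ_{z_i}(q)+o(1)$, where
$$J_z(q)=\mathbb E\left(\mathbb E\left[g\Big(z\rho+\sqrt\rho\,G_1,\ \frac{z\epsilon^2+\sqrt q\,G_2+\sqrt{\epsilon^2-q}\,G_3}{\epsilon'}\Big)\,\middle|\,G_1,G_2\right]\right)^2.$$
This function is continuous. It is nondecreasing by Jensen's inequality, because increasing $q$ conditions on a larger part of the same Gaussian variable. By (10), $\limsup_N\mathbb E\bar g_i^2\le J_{z_i}(\epsilon^4/\alpha)$.

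At $q=\epsilon^4/\alpha$, the second argument of $g$ equals $\theta(\alpha z+\sqrt\alpha\,G_2)+G_3$. Averaging over the two labels gives $\mathbb E\,\tilde g(Y_0,W)^2$. ∎
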